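# Query Clustering Without Margins: Convex Losses and the K-median Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study center-based clustering with an oracle that tells whether two points share a cluster in a fixed optimal solution. Published query algorithms either assume a margin between the clusters or pay polynomially in the inverse accuracy $1/\epsilon$. We show that the optimality of the oracle's solution can replace the margin. For arbitrary convex losses, with or without outliers, a number of queries proportional to $\log(1/\epsilon)$ suffices whenever each cluster has a fair share of the curvature and its loss grows polynomially. Neither condition can be dropped. The method recovers the clustering exactly, with polylogarithmically many queries, for relative entropy and for Gaussian clusters with unknown covariances. For the loss $\|x-\theta\|^p$ it gives a sharp dichotomy. For every $p>1$, about $K^3d^{O(p)}\log n$ queries recover any optimal clustering of $n$ points in $\mathbb R^d$, with no assumption on margins or cluster sizes. For $p=1$, $\Omega(\sqrt n)$ queries are needed even for two balanced clusters in the plane.

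## 1 Introduction

Center-based clustering asks for $K$ centers that minimize the total loss when each point is charged to its best center. Squared distance gives K-means, distance gives K-median, and squared residuals give clusterwise regression. Bregman divergences give likelihood-based clustering for exponential families [5]. Exact optimization is hard already for K-means, which is NP-hard in the plane [17] and W[1]-hard in the dimension when $K=2$ [4].

Ashtiani et al. [2] proposed to overcome such hardness with same-cluster queries. For clusters separated by a fixed margin, they recover the solution with $O(K^2\log K+K\log n)$ queries. Later work took two directions.

The first keeps exact recovery and weakens the notion of margin. Bressan et al. [7, 8] recover convex clusters of margin $\gamma$ with roughly $(1+1/\gamma)^d\log n$ queries. They also show that, for general clusterings, a margin and an exponential dependence on $d$ are unavoidable.

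The second drops the margin and settles for a $(1+\epsilon)$-approximation. For K-means, Ailon et al. [1] use $O(K^9/\epsilon^4)$ queries. Chien, Pan and Milenkovic [9] use $O(\alpha K^3/(\epsilon\delta))$, where $\alpha$ is the cluster size imbalance and $\delta$ the failure probability, and they also treat noise and outliers. Li et al. [16] handle an unknown number of clusters. Gamlath et al. [13] cover other powers of the distance and label a $1-\epsilon$ fraction of the points correctly. All these bounds are polynomial in $1/\epsilon$, so they give nothing for exact recovery.

### 1.1 Our Contributions

We show that one need not choose between exactness and freedom from margins. The hard examples of [7, 8] need not minimize any objective. A clustering that does minimize one cannot have many influential points near its boundaries, because moving a center would then lower the cost.

The *gap* of a point is the difference between its second-smallest and smallest loss at the optimum. Imbalance and growth are defined in Section 2. For K-means, the imbalance is that of [9], and the growth parameters are $\Gamma=1$, $\kappa=2$. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

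**Theorem 1.1 (Query complexity for convex losses).** Let the losses be convex and differentiable on $\mathbb R^d$. Let the oracle follow an optimal clustering, possibly with outliers, that has imbalance $\alpha$ and $(\Gamma,\kappa)$-growth. Suppose we are given a ball that contains the optimal centers and on which the oscillations of the losses sum to at most $V$. For $0<\epsilon\le V/2$, there is an algorithm that makes
$$\tilde O\big(\alpha^2\Gamma^2K^5d^3(80d)^{2\kappa}\log(V/\epsilon)\big)$$
queries and, with probability at least $1-\delta$, returns

- centers whose cost exceeds the optimum by at most $\epsilon$, and
- an error-free partial labeling that covers every point with gap larger than $\epsilon$.

**Theorem 1.2 (Exact recovery for powers of the distance).** Fix $p>1$ and use the loss $\|x-\theta\|^p$, without outliers. Let $n$ points in $\mathbb R^d$ be given, more than $K$ of them distinct. The oracle's optimal clustering can be recovered exactly, with probability at least $1-\delta$, using
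$$\tilde O_p\big(K^3d^{\,3\max(p,2)+3}\log n\big)$$
queries. No assumption is made on margins, cluster sizes or aspect ratio.

**Theorem 1.3 (Exact recovery for relative entropy and Gaussian clusters).** Let $n$ points be given, at least $K$ of them distinct, with coordinates that are multiples of $2^{-b}$, $b\geq1$. Let every cluster of the oracle have at least $n/(\alpha K)$ points, and let the clustering minimize one of the following.

1. The total relative entropy $\sum_a\big(x_a\ln(x_a/c_a)-x_a+c_a\big)$ of the points $x\in(0,1]^d$ to their centroids $c$.
2. The regularized Gaussian criterion $\sum_j|\mathcal C_j|\ln\det(\Sigma_j+\mu I)$ (cf. [19]). Here $\Sigma_j$ is the covariance of the cluster $\mathcal C_j$, $\|x\|\le1$, and $2^{-b}\le\mu\le1$.

Then $\mathrm{poly}(\alpha,K,d,b,\log n)\log(2/\delta)$ queries recover the clustering exactly with probability at least $1-\delta$.

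**Theorem 1.4 (Lower bounds).** Recovering the oracle's optimal clustering with probability $2/3$ requires the following numbers of queries in the worst case, even when all gaps are positive.

1. $\Omega(\sqrt n)$ for K-median, with $K=d=2$ and both clusters of size at least $n/3$.
2. $\Omega(\alpha)$ in the setting of Theorem 1.1, with $K=d=\Gamma=1$ and $\kappa=2$.
3. $\Omega\big((d/\log d)^{\kappa/4}\big)$ in that setting, for each fixed $\kappa\ge4$, with $K=1$, $\alpha=2$ and $\Gamma=O_\kappa(1)$.

In parts 2 and 3 the gaps are bounded below by a constant, and $V$ is polynomial in the stated bound. So the dependence of Theorem 1.1 on $\alpha$ and on $d^\kappa$ must be polynomial. The losses in Theorem 1.3 do not have polynomial growth and need additional arguments. Some dependence on $d$ is necessary even for approximate labeling under K-means [13].

Apart from queries, our algorithms use polynomially many arithmetic operations, loss evaluations and convex programs over a single center. We treat these operations as exact. We have not optimized the exponents, and for constant $\epsilon$ in high dimension the bounds of [1, 9] can be smaller than ours. Persistent noise is treated in the Supplement.

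All upper bounds come from one procedure. As in [9], centers are estimated from labeled samples. However, points whose labels already follow from the current estimates enter the next estimate at no cost, and only the remaining points are sampled. The key step shows that the total influence of the remaining points is proportional to the current error. A fixed number of samples therefore halves the error.

Several ingredients are borrowed. Sampling undecided points with importance weights is standard in active learning [6, 11], where its efficiency depends on the disagreement coefficient [15]. Our contribution is to bound the analogous quantity from optimality. That optimal K-means clusters keep each single point slightly away from the boundary is known from Hartigan's method [20]. We also use barycentric spanners [3], sensitivity sampling [12], and the leave-one-out refinement of leverage scores of [10].

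## 2 Background and Problem Formulation

Let $\mathcal X$ be a collection of $n$ points, with repetitions allowed. Each $x$ has a convex loss $f_x$ and an outlier penalty $\pi_x\in\mathbb R\cup\{\infty\}$. There are no outliers when all penalties are infinite. The objective is
$$\phi(\theta_1,\dots,\theta_K)=\sum_{x\in\mathcal X}\min\{\pi_x,f_x(\theta_1),\dots,f_x(\theta_K)\}.$$

Fix a minimizer $(\theta_j^*)$ with value $\phi^*$. It need not be unique. Put $\ell_{xj}=f_x(\theta_j^*)$ and $\ell_{x0}=\pi_x$. Fix labels $\sigma(x)\in\arg\min_j\ell_{xj}$, and let $\mathcal C_j=\sigma^{-1}(j)$ and $n_j=|\mathcal C_j|$. The gap of $x$ is $\min_{j\ne\sigma(x)}\ell_{xj}-\ell_{x\sigma(x)}$.

As in [9], the oracle answers "same" on $(x,y)$ exactly when $\sigma(x)=\sigma(y)\neq0$. If outliers are allowed, we assume $n_j\ge2$ for $j\geq1$. Given one representative per cluster, a label costs at most $K$ queries.

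For $j\ge1$ define
$$B_{xj}(v)=f_x(\theta_j^*+v)-\ell_{xj}-\langle\nabla f_x(\theta_j^*),v\rangle,\qquad \Delta_j=\sum_{x\in\mathcal C_j}B_{xj},\qquad H_j=\sum_{x\in\mathcal X}B_{xj}.$$
These functions are convex and nonnegative. Since $\theta_j^*$ minimizes $L_j=\sum_{x\in\mathcal C_j}f_x$, we have $\Delta_j(v)=L_j(\theta_j^*+v)-L_j(\theta_j^*)$.

**Definition 2.1 (Imbalance).** The clustering has imbalance $\alpha$ if $n\le\alpha Kn_j$ and $H_j\le\alpha K\Delta_j$ for all $j\geq1$.

**Definition 2.2 (Growth).** The clustering has $(\Gamma,\kappa)$-growth if $\Delta_j(sv)\le\Gamma|s|^\kappa\Delta_j(v)$ for all $j\geq1$, all $v$ and all $|s|\ge1$.

Upper bounds on these parameters, each at least 1, are given to the algorithm. For a Bregman loss $f_x(\theta)=A(\theta)-\langle x,\theta\rangle$, the function $B_{xj}$ does not depend on $x$, so Definition 2.1 concerns only cluster sizes. For clusterwise least squares, $f_x(\theta)=(\langle a_x,\theta\rangle-y_x)^2$, growth holds with $(\Gamma,\kappa)=(1,2)$. The curvature condition then reads $\sum_{\mathcal X}a_xa_x^\top\preceq\alpha K\sum_{\mathcal C_j}a_xa_x^\top$.

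Suppose each center $\theta_j^*$ is moved by a vector $v_j$. The *regret* of $x$ is its new loss under the label $\sigma(x)$ minus its new loss under the best label. It is nonnegative.

**Lemma 2.3 (Regret lemma).** The regrets sum to at most $\sum_j\Delta_j(v_j)$.

*Proof.* After the move, the old labels cost $\phi^*+\sum_j\Delta_j(v_j)$. The best labels cost at least $\phi^*$. ∎

We use three published tools.

- **Barycentric spanners [3].** Given a compact $S\subset\mathbb R^d$, polynomially many linear optimizations over $S$ find $v_1,\dots,v_d\in S$ such that every element of $S$ is $\sum_a\lambda_av_a$ with $|\lambda_a|\le2$.
- **Local search [14].** For fixed $p\geq1$, clustering with the loss $\|x-\theta\|^p$ has a polynomial-time $O_p(1)$-approximation.
- **Matrix Chernoff bound [21].** Let independent $k\times k$ matrices $0\preceq Z_i\preceq RI$ have means summing to $I$, and let $0<\eta<1$. Their sum lies between $(1-\eta)I$ and $(1+\eta)I$ except with probability $2ke^{-\eta^2/(3R)}$.

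## 3 Algorithmic Solutions

The algorithm keeps a compact convex set $P_j$ for each center. The sets have *level* $M$ if, for every $j$, we have $\theta_j^*\in P_j$ and $\Delta_j(\theta-\theta_j^*)\le M$ for all $\theta\in P_j$.

Maximizing a convex loss over $P_j$ is hard, so we pass to a simpler superset. An *enclosure* of $P_j$ consists of a centrally symmetric compact convex set $Q_j\supseteq P_j$ and, for each $x$, a width $w_{xj}$ and a closed interval $I_{xj}$. We require that:

- $f_x$ is $w_{xj}$-Lipschitz on $Q_j$, in the norm whose unit ball is a translate of $Q_j$;
- $I_{xj}$ contains $f_x(Q_j)$ and has length at most $2w_{xj}$.

For the outlier label, put $w_{x0}=0$ and $I_{x0}=\{\pi_x\}$.

The *standard enclosure* takes any $z_j\in P_j$ and a barycentric spanner $v_{j1},\dots,v_{jd}$ of $P_j-z_j$. It sets
$$Q_j=z_j+\mathrm{conv}\{\pm2dv_{ja}\},\qquad w_{xj}=2\max_{a,\pm}\big[f_x(z_j\pm4dv_{ja})-f_x(z_j)\big],$$
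and $I_{xj}=[f_x(z_j)-w_{xj},\,f_x(z_j)+w_{xj}]$. By convexity and symmetry, $|f_x-f_x(z_j)|\le w_{xj}/2$ on the twofold dilate of $Q_j$. A slope between two points of $Q_j$ is at most the slope over the next unit of length on the same line. This gives the Lipschitz bound.

> **Algorithm 1: Refinement by Queries**
>
> **Input:** sets $P_j$, cluster representatives, and parameters $\Xi,m,T$.
>
> Repeat $T$ times:
>
> 1. Enclose each $P_j$. Let $J(x)=\{j:\min I_{xj}\le\min_k\max I_{xk}\}$. If $J(x)=\{j\}$, call $x$ *settled* with label $j$.
> 2. For unsettled $x$, put $w_x=\max_{j\in J(x)}w_{xj}$. Let $W$ be the sum of these widths.
> 3. Sample each unsettled $x$ with $w_x>0$ independently, with probability $q_x=\min(1,mw_x/W)$, and query its label.
> 4. Let $\hat L_j$ be the sum of $f_x$ over the points settled with label $j$, plus the sum of $f_x/q_x$ over the sampled points of $\mathcal C_j$.
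> 5. Replace $P_j$ by $\{\theta\in Q_j:\hat L_j(\theta)\le\min_{Q_j}\hat L_j+W/(4\Xi)\}$.
>
> **Output:** one point of each $P_j$, and the labels settled in the last round.

As long as $\theta_j^*\in P_j$ for all $j$, we have $\sigma(x)\in J(x)$. Moreover, for unsettled $x$,
$$\ell_{xj}-\ell_{x\sigma(x)}\le2w_{xj}+2w_{x\sigma(x)}\le4w_x\qquad\text{for all }j\in J(x).\tag{1}$$

**Lemma 3.1 (Contraction).** Let $\Xi\ge K$. Suppose that for every $M\le M_0$, enclosing sets of level $M$ gives $W\le\Xi M$. Start Algorithm 1 from sets of level $M_0$, with $m=C\,\Xi^2d\ln(2\Xi T/\delta)$ for a large absolute constant $C$. With probability at least $1-\delta$:

- it makes at most $2mKT$ queries and assigns no wrong label;
- its centers cost at most $\phi^*+K2^{-T}M_0$;
- it labels every point whose gap exceeds $8\Xi\,2^{-T}M_0$.

The hypothesis $W\le\Xi M$ is what a margin would normally supply. The next lemma derives it from optimality.

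**Lemma 3.2 (Boundary lemma).** Suppose that $H_j(\pm80dv)\le\beta M$ whenever $\Delta_j(v)\le M$. Then the standard enclosures of sets of level $M$ satisfy $W\le46Kd\beta M$.

The proof exhibits $2Kd$ moves of single centers. Every unsettled point has regret at least $w_x$ under one of them, up to a curvature term. Lemma 2.3 then bounds the total.

## 4 Hard Instances

We prove Theorem 1.4. Each instance has $m$ optimal clusterings, the $k$th of which arises from a common partition by moving only the point $x_k$. Run an algorithm with $Q$ queries against the common partition. It touches at most $2Q$ points and gives one answer. For uniformly random $k$, it therefore succeeds with probability at most $(2Q+1)/m$, so $Q=\Omega(m)$.

Multiple optima are unavoidable in an unconditional lower bound, since a unique optimum can be found by exhaustive search.

**K-median.** Let $N=250m^2$. Place $2N$ points at $F=(0,10)$ and $N$ points at each of $p_\pm=(\pm1,0)$. For $c=(s,t)$, let
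$$\psi(c)=N\big(\|c-p_+\|+\|c-p_-\|-2\big)\ge2N\big(\sqrt{1+t^2}-1\big)\ge200m^2\min(t^2,|t|).$$
Put $G(x)=\min_c\,[\psi(c)+\|x-c\|]$ and $a_k=(k-1)/m$.

The continuous function $G(x)-\|x-F\|$ is negative at $(a_k,0)$ and positive at $(a_k,10)$. Add a point $x_k=(a_k,b_k)$, with $0<b_k<10$, at which it vanishes. Since $\psi(a_k,t)=O(t^2)$ as $t\to0$, we have $\|x_k-F\|=G(x_k)<b_k$. There are $n=4N+m$ points in total.

The optimum is at most $2N+10m\le2.04N$. Hence one optimal center is within $1.02$ of $F$, and the other serves both $p_\pm$. The first center equals $F$, which carries a strict majority of its cluster. Up to an additive constant, the cost of the second center $c$ is
$$\psi(c)-\sum_k\max(g_k(c),0),\qquad\text{where } g_k(c)=\|x_k-F\|-\|x_k-c\|.$$
By the choice of $b_k$, we have $g_k\le\psi$, with equality at some point $c^{(k)}$.

If $g_k(c)\ge0$, then $\|x_k-c\|<b_k$. This gives $t>0$, $g_k(c)\le t$ and $(a_k-s)^2\le20t$. Suppose this happens for $r\ge2$ indices. Then $(r-1)^2\le80m^2t$, so $r\le\min(160m^2t,m)$. The total gain is then at most $160m^2\min(t^2,t)<\psi(c)$.

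The displayed cost is therefore nonnegative. It vanishes at $c^{(k)}$, where $g_k=\psi>0$ and all other $g_l$ are negative. This gives $m=\Omega(\sqrt n)$ optimal clusterings with positive gaps.

**Imbalance.** Let $x_k$ have loss $(\theta-k)^2$ and penalty $1/4$. Add $m$ points with loss $0$ and penalty $1$. Each $\theta=k$ is optimal and takes only $x_k$ from the outliers. Here $\Delta_1(v)=v^2$ and $H_1(v)=mv^2$, so $\alpha=m$. All gaps are at least $1/4$.

**Growth.** Random sign vectors give unit vectors $a_1,\dots,a_m$ with $|\langle a_k,a_l\rangle|\le m^{-2/\kappa}/4$ for $k\neq l$, in dimension $O(m^{4/\kappa}\log m)$. Put $\kappa'=\kappa/(\kappa-1)$. Let $x_k$ have loss $1/\kappa'-\langle a_k,\theta\rangle$ and penalty $0$. Add $m$ points with loss $\|\theta\|^\kappa/(\kappa m)$ and infinite penalty.

If the cluster takes the points $x_k$ with $k\in S$, its least cost is $(|S|-\|\sum_Sa_k\|^{\kappa'})/\kappa'$. This is zero for $|S|\le1$. It is positive otherwise, because
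$$\Big\|\sum_Sa_k\Big\|^2\le|S|+\tfrac14|S|^{2-2/\kappa}<|S|^{2/\kappa'}.$$
So each $\theta=a_k$ is optimal, with gaps at least $1/\kappa$. We have $H_1=\Delta_1$, and inequality (2) of the Supplement gives $(O_\kappa(1),\kappa)$-growth. ∎

We leave open the exact query complexity of K-median with positive gaps, and whether Theorem 1.3 needs its size assumption.

## References

1. N. Ailon, A. Bhattacharya, R. Jaiswal, A. Kumar. Approximate clustering with same-cluster queries. ITCS, 2018.
2. H. Ashtiani, S. Kushagra, S. Ben-David. Clustering with same-cluster queries. NIPS, 2016.
3. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
4. T. Bai, F. Fomin, X. Xu. Exact Euclidean k-means: faster in the plane, hard beyond it. arXiv:2612.26377.
5. A. Banerjee, S. Merugu, I. Dhillon, J. Ghosh. Clustering with Bregman divergences. JMLR, 2005.
6. A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. ICML, 2009.
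7. M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice. Exact recovery of mangled clusters with same-cluster queries. NeurIPS, 2020.
8. M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice. On margin-based cluster recovery with oracle queries. NeurIPS, 2021.
9. I. Chien, C. Pan, O. Milenkovic. Query K-means clustering and the double Dixie cup problem. arXiv:1806.05938.
10. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
11. D. Cohn, L. Atlas, R. Ladner. Improving generalization with active learning. Machine Learning, 1994.
12. D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC, 2011.
13. B. Gamlath, S. Huang, O. Svensson. Semi-supervised algorithms for approximately optimal and accurate clustering. ICALP, 2018.
14. A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
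15. S. Hanneke. A bound on the label complexity of agnostic active learning. ICML, 2007.
16. Y. Li, Y. Song, Q. Zhang. Learning to cluster via same-cluster queries. arXiv:2108.07383.
17. M. Mahajan, P. Nimbhorkar, K. Varadarajan. The planar k-means problem is NP-hard. WALCOM, 2009.
18. A. Mazumdar, B. Saha. Clustering with noisy queries. NIPS, 2017.
19. A. Scott, M. Symons. Clustering methods based on likelihood ratio criteria. Biometrics, 1971.
20. M. Telgarsky, A. Vattani. Hartigan's method: k-means clustering without Voronoi. AISTATS, 2010.
21. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

# Supplement

## A Proof of Theorem 1.1

**Lemma A.1 (Sampling).** Let $Q\subset\mathbb R^d$ be compact, convex and symmetric about $z$, and let each $f_x$ be $w_x$-Lipschitz on $Q$ in the norm of $Q$. Let $\xi_x$ be independent Bernoulli$(q_x)$ variables, and let $\tau>0$. Suppose that, over the points with $q_x<1$,
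$$\max\frac{w_x}{q_x}\le\frac\tau\lambda,\qquad\sum\frac{w_x^2}{q_x}\le\frac{\tau^2}\lambda,\qquad\lambda\ge Cd\ln\frac{2+\sum w_x/\tau}{\delta}.$$
Then, with probability at least $1-\delta$,
$$\Big|\sum_x(\xi_x/q_x-1)\big(f_x(\theta)-f_x(z)\big)\Big|\le\tau\qquad\text{for all }\theta\in Q.$$

*Proof.* Terms with $q_x=1$ vanish. By Markov's inequality, the sum is $(4\sum w_x/\delta)$-Lipschitz with probability at least $1-\delta/2$. Take a net of $Q$ with mesh $h=\min(1,\tau\delta/(8\sum w_x))$ and at most $(3/h)^d$ points. At each net point, Bernstein's inequality bounds the probability of a deviation above $\tau/2$ by $2e^{-\lambda/10}$. A union bound finishes the proof. ∎

### A.1 Proof of Lemma 3.1

Suppose a round starts at level $M$, and put $\tau=W/(8\Xi)$. Settled points are counted exactly. An unsettled point with $w_x=0$ has constant loss on the region of its own cluster. Apply Lemma A.1 to the remaining points of $\mathcal C_j$, with $\lambda=m/(64\Xi^2)$ and failure probability $\delta/(2KT)$. It shows that $\hat L_j-L_j$ oscillates by at most $2\tau$ on $Q_j$. This also holds trivially if $W=0$.

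The threshold in Step 5 is $2\tau$, so $\theta_j^*$ is retained. Every retained $\theta$ satisfies
$$L_j(\theta)-L_j(\theta_j^*)\le4\tau=W/(2\Xi)\le M/2.$$
Thus the level halves in each round, which gives the cost bound.

By (1), a point that is unsettled in the last round has gap at most $4W\le8\Xi2^{-T}M_0$. By a Chernoff bound, every round samples at most $2m$ points, except with total probability $\delta/2$. ∎

### A.2 Proof of Lemma 3.2

Let $S_j$ be the convex hull of $\{\pm v:\Delta_j(v)\le M\}$. By convexity, $H_j\le\beta M$ on $80dS_j$. Put $e_j=z_j-\theta_j^*$. Then $e_j\in S_j$ and $v_{ja}\in2S_j$, so the $4d$ vectors
$$e_j\pm4dv_{ja},\qquad\pm40dv_{ja}$$
lie in $80dS_j$. Let $\bar B_{xj}$ be the sum of $B_{xj}$ over these vectors. Then $\sum_x\bar B_{xj}\le4d\beta M$.

Put $G_{xj}=\max_a|\langle\nabla f_x(\theta_j^*),v_{ja}\rangle|$. Expanding $f_x$ around $\theta_j^*$ and using $B_{xj}(e_j)\ge0$ gives
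$$w_{xj}\le8dG_{xj}+2\bar B_{xj}.$$

Let $x$ be unsettled with $w_x>0$, and choose $k\in J(x)$ with $w_{xk}=w_x$. Then $k\neq0$. Move only the center $k$, by $\pm40dv_{ka}$, where $a$ attains $G_{xk}$.

- If $k\ne\sigma(x)$, choose the sign that makes the linear term negative. The loss under $k$ falls by at least $40dG_{xk}-\bar B_{xk}$.
- If $k=\sigma(x)$, choose the opposite sign. The loss under $k$ rises by at least $40dG_{xk}$. Compare it with another label in $J(x)$.

In both cases, (1) shows that the regret of $x$ is at least
$$40dG_{xk}-\bar B_{xk}-4w_x\ge w_x-11\bar B_{xk}.$$
There are $2Kd$ such moves. By Lemma 2.3, each has total regret at most $\beta M$. Hence $W\le2Kd\beta M+44Kd\beta M$. ∎

### A.3 Completion of the proof

Draw $\lceil3\alpha K\ln(4K/\delta)\rceil$ uniform points and query all pairs. Split each cluster with $n_j\geq2$ into two parts of size at least $n_j/3$. With probability at least $1-\delta/2$, every part and every singleton cluster is hit. This identifies representatives and distinguishes them from outliers. It is the Dixie cup step of [9], with two coupons per type.

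Start every $P_j$ at the given ball, so the level is $V$. Lemma 3.2 applies at every level with $\beta=\alpha K\Gamma(80d)^\kappa$. Now apply Lemma 3.1 with $\Xi=46Kd\beta$, $T=\lceil\log_2(8\Xi V/\epsilon)\rceil$ and failure probability $\delta/2$. ∎

## B Proof of Theorem 1.2

Constants in this section depend only on $p$. We may assume $K\geq2$, and also $d\le n$, since optimal centers lie in the affine hull of the data. Write
$$c_j=\theta_j^*,\quad R_x=\|x-c_{\sigma(x)}\|,\quad D_{ij}=\|c_i-c_j\|,\quad p_-=\min(p,2),\quad p_+=\max(p,2).$$
For $x\in\mathcal C_i$ and $j\ne i$, we have $\|x-c_j\|\ge\max(R_x,D_{ij}/2)$.

We use the standard estimate
$$\|u+v\|^p-\|u\|^p-p\|u\|^{p-2}\langle u,v\rangle\asymp(\|u\|+\|v\|)^{p-2}\|v\|^2.\tag{2}$$
To verify it, restrict to a plane and scale so that $\|u\|+\|v\|=1$. Use Taylor's formula for small $v$, and strict convexity with compactness for the rest.

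It follows that $\Delta_j(v)\asymp\Psi_j(\|v\|)$, where $\Psi_j(r)=r^2\sum_{x\in\mathcal C_j}(R_x+r)^{p-2}$. This function satisfies
$$s^{p_-}\Psi_j(r)\le\Psi_j(sr)\le s^{p_+}\Psi_j(r)\quad(s\ge1),\qquad\Psi_j(r)\lesssim\phi^*+nr^p.\tag{3}$$

### B.1 Optimal centers are separated

Let $\Lambda=\min_{i\ne j}\Delta_j(c_i-c_j)$, attained at $(i,j)$. Replace $c_j$ by an arbitrary point $y$. Sending $\mathcal C_j$ to $c_i$ adds $\Lambda$ to the cost and lowers no individual loss. Each point may then switch to $y$. By optimality,
$$\sum_x\max(R_x^p-\|x-y\|^p,0)\le\Lambda.$$

Suppose $k$ points of one cluster have $R_x\ge R>0$. Take $y$ at distance $tR/\sqrt d$ from their center, in a uniformly random direction, with $t\le1$. By (2), each of them gains at least $R_x^{p-1}R\,(ct-Ct^2)/d$ in expectation. Taking $t$ to be a small constant gives $kR^p\lesssim d\Lambda$. Summing the harmonic series over each cluster, we obtain
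$$\Lambda\gtrsim\frac{\phi^*}{Kd\log n}>0.\tag{4}$$

Since $\Lambda\lesssim\Psi_j(D_{ij})$, (3) also shows that, for $0<\eta\le1$,
$$\Psi_j(r)\lesssim\eta^{p_+}\Lambda\quad\Longrightarrow\quad r\lesssim\eta D_{ij}\ \text{ for all }i\ne j.\tag{5}$$

### B.2 Seeding

Compute a constant-factor solution, and let $\Phi$ be its cost. If $x$ lies in its cell $\mathcal V$ with center $o$, put $u_x=\|x-o\|^p+\Phi/|\mathcal V|$. Then $\sum_xu_x\le(K+1)\Phi$.

Let $\eta=c_0/d^2$ for a small constant $c_0$, and let
$$M_0=\frac{\eta^{p_+}\Phi}{C_1Kd\log n}.$$
By (4), a large $C_1$ ensures $M_0\le\min(\eta^{p_+}\Lambda,\Phi)$.

For the analysis, define $r_j$ by $\Psi_j(r_j)=M_0$. By (5), $r_j\lesssim D_{ij}$ for all $i\neq j$. Also $r_j^p\lesssim\Phi/n_j$. Indeed, either $r_j^p\le2\phi^*/n_j$, or half of $\mathcal C_j$ has $R_x\le r_j$, in which case $n_jr_j^p\lesssim M_0$.

We claim that
$$(R_x+r_j)^p\lesssim u_x\qquad\text{for all }x\in\mathcal C_j.\tag{6}$$
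By the triangle inequality through $o$ and $y$, the average of $\|x-c_{\sigma(y)}\|^p$ over $y\in\mathcal V$ is $O(u_x)$. Each term is at least $R_x^p$, and each term with $y\notin\mathcal C_j$ is $\Omega(r_j^p)$. This proves (6) if half of $\mathcal V$ lies outside $\mathcal C_j$. Otherwise $r_j^p\lesssim\Phi/n_j\le2\Phi/|\mathcal V|$, and (6) follows again.

Sample each $x$ with probability $q_x=\min(1,C_2\lambda u_x/M_0)$, where $\lambda=Cd\ln(2Kd\log n/\delta)$. Group the sample by queries, and let $\hat L_j=\sum f_x/q_x$ over the sampled points of $\mathcal C_j$. With high probability this takes $\tilde O(K^3d^{2p_++2}\log n)$ queries.

On the ball of radius $r_j$ about $c_j$, a point of $\mathcal C_j$ has width $w_x=pr_j(R_x+r_j)^{p-1}$. By (6), over the points with $q_x<1$,
$$\max\frac{w_x}{q_x}\lesssim\frac{M_0}{C_2\lambda},\qquad\sum\frac{w_x^2}{q_x}\lesssim\frac{M_0\Psi_j(r_j)}{C_2\lambda}=\frac{M_0^2}{C_2\lambda},\qquad\sum w_x\lesssim\Phi.$$
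Choose $\tau=c_1M_0\le M_0/2$ so that $\Delta_j\ge3\tau$ on the boundary of the ball. For large $C_2$, Lemma A.1 gives, with probability at least $1-\delta/4$,
$$|\hat L_j(c_j+v)-\hat L_j(c_j)-\Delta_j(v)|\le\tau\qquad\text{for all }j\text{ and }\|v\|\le r_j.$$

In particular, every cluster is sampled. By convexity, $P_j=\{\hat L_j\le\min\hat L_j+\tau\}$ lies in the ball. It contains $c_j$, and these sets have level $2\tau\le M_0$.

### B.3 A boundary lemma without imbalance

Consider sets of level $M\le M_0$, and let $s_j=\max_{\theta\in P_j}\|\theta-c_j\|$. Then $\Psi_j(s_j)\lesssim M$. The points used by the standard enclosure lie within $\rho_j=9ds_j$ of $c_j$. Hence, using (5),
$$\rho_j\lesssim c_0D_{ij}/d,\qquad w_{xj}\lesssim\rho_j(\|x-c_j\|+\rho_j)^{p-1}.$$

Let $x\in\mathcal C_i$ be unsettled and let $j\in J(x)\setminus\{i\}$. By (1), $\|x-c_j\|^p-R_x^p\lesssim c_0\|x-c_j\|^p$. So for small $c_0$, every $k\in J(x)$ satisfies
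$$R_x\le\|x-c_k\|\le2R_x,\qquad\rho_k\lesssim c_0R_x/d.$$
Choose $k\in J(x)$ with the largest $\rho_k$. Then $w_x\le\omega:=C_3\rho_kR_x^{p-1}$, with $C_3$ independent of $c_0$.

Some coordinate of $\nabla f_x(c_k)$ has magnitude at least $R_x^{p-1}/\sqrt d$. Move $c_k$ along that coordinate by $6C_3\sqrt d\,\rho_k$, with the sign chosen as in Section A.2. The linear term has magnitude at least $6\omega$. By (2), the remainder is $O(R_x^{p-2}d\rho_k^2)$, which is at most $\omega$ for small $c_0$. By (1), the regret of $x$ is at least $6\omega-\omega-4w_x\ge w_x$.

There are $2Kd$ such moves. By (3) and Lemma 2.3, each has total regret $O(d^{3p_+/2}M)$. Thus $W\le\Xi M$ with $\Xi=O(Kd^{1+3p_+/2})$.

### B.4 Termination

Let $r_0^p=\phi^*$. If $D_{ij}\le r_0$, then (3) gives $\Lambda\lesssim\Psi_j(D_{ij})\lesssim(D_{ij}/r_0)\,n\phi^*$. Together with (4), this shows that $D_{ij}^p\ge\phi^*n^{-O(1)}$ in all cases.

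Let $x\in\mathcal C_i$, $j\ne i$ and $R'=\|x-c_j\|\geq D_{ij}/2$. Moving $c_j$ toward $x$ by $\xi R'$, with $\xi\le1$, lowers $f_x$ by at least $\xi R'^p$. Lemma 2.3 and (3) give
$$R'^p-R_x^p\ge\xi R'^p-C\xi^{p_-}\Psi_j(R')\ge\big(\xi-n^{O(1)}\xi^{p_-}\big)R'^p.$$
Since $p_->1$, a suitable $\xi=n^{-O(1)}$ shows that every gap is at least $\phi^*n^{-O(1)}$.

By Lemma 3.1, all points are labeled after $O(\log n)$ rounds. These rounds use $\tilde O(K^3d^{3p_++3}\log n)$ queries. ∎

## C Proof of Theorem 1.3

Representatives are found as in Section A.3. It suffices to succeed with probability $2/3$, since we may repeat the algorithm and return the most frequent partition. Constants in this section are absolute.

### C.1 Relative entropy

Up to a term independent of $\theta$, the loss is $f_x(\theta)=\sum_a(e^{\theta_a}-x_a\theta_a)$. Start with $P_j=[-b\ln2,0]^d$, of level $nd(b+1)$.

Enclose $P_j$ in its bounding box $Q_j=\theta_j^*+\prod_a[l_a,u_a]$, with sides $t_a=u_a-l_a\le b$. Let $I_{xj}$ be the exact range of $f_x$ on $Q_j$, and let $w_{xj}=\sum_at_a\max_{Q_j}|e^{\theta_a}-x_a|$. Both are computed coordinatewise.

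Fix a cluster with centroid $c$, and let the level be $M$. Put $h=\alpha KM/n$ and $\chi(v)=e^v-1-v$. Then
$$f_x(\theta_j^*+v)-\ell_{xj}=\sum_a(c_a-x_a)v_a+\sum_ac_a\chi(v_a),$$
and $c_a\chi\le h$ on $[l_a,u_a]$. Since $\chi(v)\ge\min(v^2,1)/3$, we have $c_a\min(t_a^2,1)\le12h$.

Call $a$ *narrow* if $t_a\le1/(2d)$, and *wide* otherwise.

- For narrow $a$, we have $c_a\chi(\pm2dt_a)\lesssim d^2h$.
- For wide $a$, we have $c_a\lesssim d^2h$. Since $e^v\le2\chi(v)+2$, also $c_ae^{u_a}\lesssim d^2h$.

A *lowering move* sets $v_a=u_a+1$ in all wide coordinates. It sets $v_a=\pm2dt_a$ in one narrow coordinate, if there is one, and $v_a=0$ in the others. A *raising move* uses $l_a-1$ in place of $u_a+1$.

Put $E=Cd^3bh$. For these moves, and for all $v\in Q_j-\theta_j^*$, the preceding bounds give $\Delta_j(v)\le n_jE$ and
$$\Big|f_x(\theta_j^*+v)-\ell_{xj}-\sum_{\rm narrow}(c_a-x_a)v_a+\sum_{\rm wide}x_av_a\Big|\le E.$$
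Let $Y_{xj}=\sum_{\rm narrow}t_a|c_a-x_a|+\sum_{\rm wide}x_a$. The same bounds give $w_{xj}\le bY_{xj}+O(E)$.

Use the narrow coordinate with the largest $t_a|c_a-x_a|$. Since $x_a\geq0$, some lowering move brings $f_x$ to at most $\min I_{xj}-Y_{xj}+2E$. Likewise, some raising move brings it to at least $\max I_{xj}+Y_{xj}-2E$.

For unsettled $x\in\mathcal C_i$, choose $j\in J(x)\setminus\{i\}$ with $w_x=\max(w_{xi},w_{xj})$. Apply such a raising move to $i$ and such a lowering move to $j$. Because $\min I_{xj}\le\max I_{xi}$, the regret is at least $w_x/b-O(E)$.

There are $O(K^2d^2)$ pairs of moves, each with total regret at most $nE$. Therefore
$$W\lesssim bK^2d^2nE\lesssim\alpha K^3d^5b^2M,$$
and Lemma 3.1 applies.

### C.2 Gaussian clusters

Put $A_x=\binom x1\binom x1^{\!\top}+\mathrm{diag}(\mu I_d,0)$, and let $\bar A_j$ be its mean over $\mathcal C_j$. For positive definite $\theta$, use the convex loss
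$$f_x(\theta)=\mathrm{tr}(A_x\theta)-\ln\det\theta.$$
The best parameter for $\mathcal C_j$ is $\bar A_j^{-1}$. Its cost is $n_j(d+1+\ln\det(\Sigma_j+\mu I))$, so we recover the stated criterion up to a constant. The parameter dimension is $d'=\binom{d+2}2$.

**Refinement near the optimum.** Let $s$ be the vector of eigenvalues of $\bar A_j^{1/2}v\bar A_j^{1/2}$. Then $B_{xj}(v)=\sum_a(s_a-\ln(1+s_a))$, which is $\asymp\|s\|^2$ for $\|s\|\le1/2$.

Put $M_0=cn/(\alpha Kd'^2)$ for a small constant $c$. If $\Delta_j(v)\le M\le M_0$, then $\|s\|\le1/(160d')$. Hence $H_j(\pm80d'v)\lesssim\alpha Kd'^2M$, and every matrix used in Lemma 3.2 is positive definite. So Lemmas 3.1 and 3.2 apply once we have sets of level $M_0$.

For this it suffices to find $\tilde A_j$ with $(1-\eta)\bar A_j\preceq\tilde A_j\preceq(1+\eta)\bar A_j$, for a small $\eta=1/\mathrm{poly}(\alpha,K,d)$. Indeed, the sets
$$P_j=\{\theta:(1-\eta)\tilde A_j^{-1}\preceq\theta\preceq(1+\eta)\tilde A_j^{-1}\}$$
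then have level $O(nd\eta^2)\le M_0$.

**Seeding.** Uniform sampling can miss points that dominate a covariance. We therefore compute upper bounds $u_x$ on $t_x=\mathrm{tr}(A_x\bar A_{\sigma(x)}^{-1})$. Each point prefers its own cluster, and the eigenvalues of $\Sigma_j+\mu I$ lie in $[\mu,2]$. With $g=d\ln(2/\mu)$, this gives
$$t_x\le g+\mathrm{tr}(A_x\bar A_j^{-1})\qquad\text{for every }j.\tag{7}$$

Let $m=4K(d+1)$, $T_0=\lceil\log_2n\rceil$ and $F=100K(d+1)T_0$. Start with the valid bounds $u_x=n(d+1)$, and repeat the following $T_0$ times.

1. Let $U=\sum_xu_x$. Draw $m$ independent points with probabilities $u_x/U$, and query their labels.
2. Put $Z_x=UA_x/(nmu_x)$. Let $\hat A_j$ be the sum of $Z_x$ over the draws in $\mathcal C_j$.
3. For each $x$ such that $Z_x\preceq\hat A_j$ for some $j$, replace $u_x$ by $g+(d+1)Fnmu_x/U$.

We have $\mathbb E\,\mathrm{tr}(\hat A_j\bar A_j^{-1})\le d+1$. By Markov's inequality, $\hat A_j\preceq F\bar A_j$ for all $j$ and all iterations, with probability at least $0.99$. On this event, (7) shows that $u_x\ge t_x$ is preserved.

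Next consider $m+1$ draws. Within one cluster, let $S$ be the sum of their matrices. If $Z_x\not\preceq S-Z_x$, then $\mathrm{tr}(S^{-1}Z_x)>1/2$. This holds for at most $2(d+1)$ draws per cluster. By exchangeability, a fresh draw fails the test in Step 3 with probability at most $1/2$.

The new total therefore has conditional expectation at most $U/2+n(g+(d+1)Fm)$. After $T_0$ iterations, Markov's inequality gives $\sum_xu_x\le n\,\mathrm{poly}(K,d,b,\log n)$ with probability at least $0.99$.

Finally, sample and label each $x$ with probability
$$q_x=\min\Big(1,\frac{C\alpha K\ln(2Kd)\,u_x}{\eta^2n}\Big).$$
The expected sample size is $\mathrm{poly}(\alpha,K,d,b,\log n)$. Apply the matrix Chernoff bound, using $A_x\preceq u_x\bar A_{\sigma(x)}$ and splitting deterministic terms into small pieces. With probability at least $0.99$, every sampled sum $\sum_{\mathcal C_j}A_x/q_x$ is within a factor $1\pm\eta/3$ of $n_j\bar A_j$. Its bottom-right entry estimates $n_j$ to the same accuracy. Dividing by that entry gives $\tilde A_j$.

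### C.3 Termination

In both models the optimal centers are distinct. Otherwise some point is not at its individual minimum, and moving a duplicate center there would lower the cost.

For $x\in\mathcal C_i$ and $j\ne i$, the vector $\nabla f_x(\theta_i^*)-\nabla f_x(\theta_j^*)$ is a difference of two distinct cluster means. One of its entries has magnitude at least $2\zeta$, where $\zeta=2^{-2b-1}n^{-2}$. So $\|\nabla f_x(\theta_k^*)\|\ge\zeta$ for some $k\in\{i,j\}$.

In both models, $H_k(v)\le Cn\|v\|^2$ for $\|v\|\le1/6$. Move the center $k$ a distance $t\le1/6$ along this gradient, with the sign chosen as in Section A.2. Lemma 2.3 gives
$$\ell_{xj}-\ell_{xi}\ge t\zeta-Cnt^2.$$
Every gap is thus $\Omega(\zeta^2/n)$. By Lemma 3.1, all points are labeled after $O(b+\log(\alpha Kdn))$ rounds. ∎

## D Extensions

### D.1 Clustering with a Noisy Oracle

As in [9, 18], suppose that each pair's answer is flipped independently with known probability $p_e<1/2$, and that repeating a query gives the same answer. Put $\nu=1-2p_e$.

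**Corollary D.1.** Suppose every cluster has at least $n/(\alpha K)$ points. Let a noiseless algorithm make at most $Q$ queries, and put
$$L=\ln\frac{2\alpha KQ}{\nu\delta},\qquad N=\Big\lceil\frac{C\alpha^2K^2L}{\nu^4}\Big\rceil.$$
If $n\ge N$, the algorithm can be simulated with $N^2+O(QKL/\nu^2)$ noisy queries and additional failure probability $\delta$.

*Proof.* Query all pairs among $N$ distinct random points. With probability at least $1-\delta/3$, every cluster contributes at least $N/(2\alpha K)$ of them.

For two sampled points, count the other sampled points on which their answers differ. The mean is $2p_e(1-p_e)(N-2)$ if they share a cluster or are both outliers. Otherwise it is larger by at least $\nu^2(N/(2\alpha K)-2)$. By Hoeffding's inequality and a union bound, thresholding these counts recovers all classes of the sample. The clusters are the classes of size at least $N/(2\alpha K)$ with mostly positive internal answers. These tests fail with total probability at most $\delta/3$.

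Label any further point by majority votes against $O(L/\nu^2)$ sampled members of each cluster. The noiseless run touches at most $2Q$ points, and it is independent of the noise. A union bound over these points shows that the simulation agrees with it, except with probability $\delta/3$. ∎
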